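# A Short Convergence Proof for Homotopy Proximal Mapping in Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the recovery theorems of Yang, Zhang, Jin, Zhu and Zhou for the homotopy proximal mapping (HPM) algorithm. We measure the error in the norm dual to the $\ell_2$ norm of the $s$ largest entries. In that norm, one rearrangement inequality controls a soft-thresholding step, and the induction does not need the iterates to be sparse. The same induction covers (i) sparse signals without noise, (ii) sparse signals with noise, and (iii) nearly sparse signals under sub-gaussian measurements, with the original thresholds, rates and support bounds. It also shows that HPM with suitable thresholds converges linearly whenever $\delta_{2s}<1/2$, and that the failure probability in setting (iii) does not grow with the number of iterations.

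## 1 Introduction

Compressive sensing asks for an estimate of a signal $x_*\in\mathbb R^d$ from measurements $y=Ux_*+\mathbf e$, where $U\in\mathbb R^{n\times d}$ is known and $\mathbf e$ is noise. Yang et al. (2014) proposed the HPM iteration

$$x_1=0,\qquad x_{t+1}=P_{\lambda_t}\big(x_t-U^\top(Ux_t-y)\big).\tag{1}$$

Here $P_\lambda(v)=\operatorname{sign}(v)\,[|v|-\lambda]_+$ is entrywise soft thresholding, the proximal mapping of $\lambda\|\cdot\|_1$. For explicit thresholds $\lambda_t$ they proved global linear convergence in three settings. Write $v^s$ for the vector that keeps $s$ entries of $v$ of largest magnitude and is zero elsewhere.

- **Setting I.** The signal is $s$-sparse, $\mathbf e=0$, and the restricted isometry (RIP) constants satisfy $\gamma=\delta_s+\sqrt2\,\theta_{s,s}+\delta_{3s}<1$. The error decays like $\gamma^t$.
- **Setting II.** Noise is allowed. The error decays at the same rate to a multiple of $\sqrt s\,\|U^\top\mathbf e\|_\infty$.
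- **Setting III.** The signal is fixed but arbitrary, and $U$ is sub-gaussian. The iterates approach $x_*^s$ up to an error set by the noise and by the tail $x_*-x_*^s$.

Their proof carries two statements through an induction: the $\ell_2$ error is small, and the iterate has at most $s$ nonzero entries outside the target support. Each is needed to renew the other. In Settings I and II, a block estimate for $U^\top U$ renews the support bound. The optimality condition of the proximal step, together with RIP on a union of three supports, then renews the error bound. Setting III repeats the scheme with different estimates.

We carry one statement, a bound on the error in the $s$-support norm. RIP controls $(I-U^\top U)h$ in terms of this norm for *every* vector $h$, so the support of the previous iterate plays no part. What remains is a fact about soft thresholding that involves no matrix (Lemma 1). The block estimate, the optimality condition and the union of three supports all drop out. The support bound comes as a by-product, and each setting follows by substituting its thresholds into one condition (Proposition 1).

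## 2 Related Work

**Homotopy methods.** Lowering the $\ell_1$ parameter along the iterations was studied by Hale et al. (2008), and Xiao and Zhang (2013) proved a global linear rate for a stagewise version. The algorithms analyzed here and Theorems 1, 3 and 4 are due to Yang et al. (2014); see also Zhang et al. (2015). Our comparisons refer to the arXiv text of the former paper. We keep two of its ideas: viewing the gradient step as the target plus a perturbation, and counting false positives through the $s$ largest entries of that perturbation.

**Other analyses of thresholding.** Jiao et al. (2017) give a short $\ell_\infty$ analysis of continuation, starting from the scalar bound in the first line of (7) below. They require mutual coherence below $1/(2s)$, so their theorem does not cover the RIP setting. Wang et al. (2015) measure $I-U^\top U$ between the dual norms $\ell_p$ and $\ell_q$. For soft thresholding with their adaptive threshold, the resulting RIP condition needs $\delta_{3s+1}=O(s^{-1/2})$. We use the same duality principle with a different pair of norms. For hard thresholding, Ndaoud (2020) proves support and error bounds for decreasing thresholds under RIP of order $3s$. Bounding the hard-thresholding error by the $2s$ largest entries of the perturbation is a standard step; see, e.g., Chen and Maleki (2026, Lemma A.1).

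**The $s$-support norm.** The norm is due to Argyriou et al. (2012). Their comparison of it with the elastic net cuts a vector at one of its order statistics, as we do in Lemma 1. Its unit ball is the convex hull of the $s$-sparse unit vectors, and convex combinations of sparse vectors also underlie the sharp RIP conditions of Cai and Zhang (2014) for $\ell_1$ minimization. Our contribution is Lemma 1 and its use for (1), neither of which we know from earlier work.

## 3 Sparse Signal Recovery

### 3.1 Notations and Definitions

Throughout, $s\ge1$ and $2s\le d$. Let $\mathcal S(v)$ be the support of $v$, and put $\mathcal S_t=\mathcal S(x_t)$ and $\mathcal S_*=\mathcal S(x_*^s)$. The magnitudes of the entries of $v$, sorted, are $v_{(1)}\ge\dots\ge v_{(d)}$. Set

$$M=I-U^\top U,\qquad \mathcal K=\{v:\|v\|_0\le s,\ \|v\|_2\le1\}.$$

Since $\|u^s\|_2=\max_{v\in\mathcal K}v^\top u$, the map $u\mapsto\|u^s\|_2$ is a norm.

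**Definition 1** (Candès and Tao, 2005). The constant $\delta_k$ is the largest spectral norm of a principal submatrix of $M$ of order at most $k$. The constant $\theta_{s,s}$ is the maximum of $|\langle Uv,Uv'\rangle|$ over $v,v'\in\mathcal K$ with disjoint supports.

**Definition 2.** Let $\rho=\max_{v,v'\in\mathcal K}v^\top Mv'=\max_{v\in\mathcal K}\|(Mv)^s\|_2$.

**Remark 1.** We have

$$\rho\le\delta_{2s}\le\delta_{3s}\qquad\text{and}\qquad\rho\le\delta_s+\theta_{s,s}.\tag{2}$$

The first bound holds because $v$ and $v'$ together occupy at most $2s$ coordinates. For the second, split $v'$ into its parts on and off $\mathcal S(v)$. These contribute at most $\delta_s$ and $\theta_{s,s}$ to $v^\top Mv'$.

**Definition 3** ($s$-support norm). Let $\|h\|_\diamond=\max\{u^\top h:\|u^s\|_2\le1\}$.

**Remark 2.** Taking $u=h/\|h\|_2$ shows that $\|h\|_2\le\|h\|_\diamond$. By Cauchy–Schwarz, equality holds when $h$ is $s$-sparse. Also, every $v\in\mathcal K$ satisfies $v^\top Mh=(Mv)^\top h\le\|(Mv)^s\|_2\|h\|_\diamond$, so

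$$\|(Mh)^s\|_2\le\rho\,\|h\|_\diamond\qquad\text{for all }h\in\mathbb R^d.\tag{3}$$

### 3.2 Algorithm and Main Results

The algorithm is (1), and only the thresholds remain to be chosen. The first result is Theorem 2 of Yang et al. Its case $\mathbf e=0$ is their Theorem 1.

**Theorem 1.** *Let $x_*$ be $s$-sparse, and suppose that $\gamma=\delta_s+\sqrt2\,\theta_{s,s}+\delta_{3s}<1$. Take $\Delta_1\ge\|x_*\|_2$ and run (1) with*

$$\lambda_t=\frac{\delta_s+\sqrt2\,\theta_{s,s}}{\sqrt s}\,\Delta_t+\|U^\top\mathbf e\|_\infty,\qquad \Delta_{t+1}=\gamma\Delta_t+(1+\sqrt2)\sqrt s\,\|U^\top\mathbf e\|_\infty .$$

*Then for every $t\ge0$ we have $|\mathcal S_{t+1}\setminus\mathcal S_*|\le s$ and*

$$\|x_{t+1}-x_*\|_2\le\gamma^t\Delta_1+\frac{1-\gamma^t}{1-\gamma}(1+\sqrt2)\sqrt s\,\|U^\top\mathbf e\|_\infty .$$

The same proof allows other thresholds, which need a weaker hypothesis.

**Theorem 2.** *Let $x_*$ be $s$-sparse, and suppose that $\rho\le\bar\rho<1/2$. (If $\delta_{2s}<1/2$, one may take $\bar\rho=\delta_{2s}$.) Take $\nu\ge\|(U^\top\mathbf e)^s\|_2$ and $\Delta_1\ge\|x_*\|_2$, and run (1) with*

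$$\lambda_t=(\bar\rho\Delta_t+\nu)/\sqrt s,\qquad\Delta_{t+1}=2(\bar\rho\Delta_t+\nu).$$

*Then for every $t\ge0$ we have $|\mathcal S_{t+1}\setminus\mathcal S_*|\le s$ and*

$$\|x_{t+1}-x_*\|_2\le(2\bar\rho)^t\Delta_1+\frac{2\nu}{1-2\bar\rho}.$$

**Remark 3.** By (2) we have $2\rho\le\gamma$, so $\gamma<1$ implies $\rho<1/2$. No algorithm can guarantee recovery at $\rho=1/2$, as an example of the type used by Cai and Zhang (2013) shows. Let $v$ be a unit vector with $2s$ equal nonzero entries, and let the rows of $U$ be an orthonormal basis of $v^\perp$. Then $M=vv^\top$ and $\rho=\|v^s\|_2^2=1/2$, but the distinct $s$-sparse vectors $v^s$ and $v^s-v$ have the same measurements. This sharpness concerns $\rho$; we do not claim it for $\delta_{2s}$.

### 3.3 Proof of Theorem 1

We begin with a single thresholding step.

**Lemma 1.** *Let $x$ be $s$-sparse, let $\|w^s\|_2\le\sqrt s\,\lambda$, and put $z=P_\lambda(x+w)$. Then*

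$$|\mathcal S(z)\setminus\mathcal S(x)|\le s\qquad\text{and}\qquad\|z-x\|_\diamond\le\sqrt s\,\lambda+\|w^s\|_2.\tag{4}$$

To apply the lemma, fix any vector $x$ and any $\nu\ge\|(U^\top(y-Ux))^s\|_2$. The update (1) can be written as

$$x_{t+1}=P_{\lambda_t}(x+w_t),\qquad w_t=M(x_t-x)+U^\top(y-Ux),\tag{5}$$

and (3) gives

$$\|w_t^s\|_2\le\rho\,\|x_t-x\|_\diamond+\nu.\tag{6}$$

*Proof of Lemma 1.* Soft thresholding moves each entry by at most $\lambda$, so

$$\begin{aligned}|z_i-x_i|&\le\lambda+|w_i| &&\text{for } i\in\mathcal S(x),\\ |z_i-x_i|&=[\,|w_i|-\lambda\,]_+ &&\text{for } i\notin\mathcal S(x).\end{aligned}\tag{7}$$

Let $\mu=w_{(s)}$. Since $\sqrt s\,\mu\le\|w^s\|_2$, we have $\mu\le\lambda$. Hence, for every $i$,

$$|z_i-x_i|\le(\lambda+\mu)\,\mathbf 1\{i\in\mathcal S(x)\}+[\,|w_i|-\mu\,]_+ .$$

Each of the two terms on the right is nonzero for at most $s$ indices, which proves the support bound. Now take any $u\in\mathbb R^d$, multiply by $|u_i|$, sum over $i$, and apply the rearrangement inequality to each term. The level $\mu$ cancels:

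$$u^\top(z-x)\le\sum_{j=1}^s u_{(j)}(\lambda+\mu)+\sum_{j=1}^s u_{(j)}(w_{(j)}-\mu)=\sum_{j=1}^s u_{(j)}(\lambda+w_{(j)}).$$

By Cauchy–Schwarz, the last sum is at most $\|u^s\|_2\,(\sqrt s\,\lambda+\|w^s\|_2)$. ∎

**Proposition 1.** *Let $x$ be $s$-sparse, $\nu\ge\|(U^\top(y-Ux))^s\|_2$ and $\Delta_1\ge\|x\|_2$. Suppose that for all $t\ge1$,*

$$\rho\Delta_t+\nu\le\min\big(\sqrt s\,\lambda_t,\ \Delta_{t+1}-\sqrt s\,\lambda_t\big).\tag{8}$$

*Then $|\mathcal S_t\setminus\mathcal S(x)|\le s$ and $\|x_t-x\|_2\le\|x_t-x\|_\diamond\le\Delta_t$ for all $t\ge1$.*

*Proof.* We have $\mathcal S_1=\emptyset$ and $\|x_1-x\|_\diamond=\|x\|_2\le\Delta_1$. Suppose that $\|x_t-x\|_\diamond\le\Delta_t$. By (6), $\|w_t^s\|_2$ is at most the minimum in (8). So Lemma 1 applies to (5). It gives the support bound for $x_{t+1}$, and $\|x_{t+1}-x\|_\diamond\le\sqrt s\,\lambda_t+\|w_t^s\|_2\le\Delta_{t+1}$. ∎

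*Proof of Theorem 1.* Take $x=x_*$ and $\nu=\sqrt s\,\|U^\top\mathbf e\|_\infty$. Then

$$\sqrt s\,\lambda_t=(\delta_s+\sqrt2\,\theta_{s,s})\Delta_t+\nu,\qquad\Delta_{t+1}-\sqrt s\,\lambda_t=\delta_{3s}\Delta_t+\sqrt2\,\nu .$$

By (2), both are at least $\rho\Delta_t+\nu$, so Proposition 1 applies. The error bound in the theorem is $\Delta_{t+1}$ written out. ∎

### 3.4 Proof of Theorem 2

Take $x=x_*$. Both arguments of the minimum in (8) equal $\bar\rho\Delta_t+\nu$, so Proposition 1 applies. Summing a geometric series gives $\Delta_{t+1}\le(2\bar\rho)^t\Delta_1+2\nu/(1-2\bar\rho)$. ∎

## 4 Nearly-Sparse Signal Recovery

Proposition 1 does not require $x$ to be the signal that produced $y$. In this section $x_*$ is an arbitrary fixed vector, and we take $x=x_*^s$.

### 4.1 Algorithms and Main Results

Let the entries of $\sqrt n\,U$ be independent, with mean zero, variance one and sub-gaussian norm at most $K$. Below, $c$ is the constant of Lemma 2, which depends only on $K$. For $\tau>0$ put

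$$\epsilon=\sqrt{\frac{\tau+s\log(d/s)}{n}},\qquad \Lambda=\sqrt s\,\|U^\top\mathbf e\|_\infty+c\Big(\|(x_*-x_*^s)^s\|_2+\epsilon\,\|x_*-x_*^s\|_2\Big).$$

Yang et al. give two algorithms for this setting. Both take a parameter $\eta>0$ and a bound $\Delta_1\ge\|x_*^s\|_2$.

**Algorithm HPM1.** Put $\gamma=(1+\sqrt2)\eta$. Run (1) with $\lambda_t=(\eta\Delta_t+\Lambda)/\sqrt s$ and $\Delta_{t+1}=\gamma\Delta_t+(1+\sqrt2)\Lambda$.

**Theorem 3.** *Suppose that $c\epsilon\le\eta$ and $\gamma=(1+\sqrt2)\eta<1$. With probability at least $1-2e^{-\tau}$, the iterates of HPM1 satisfy*

$$|\mathcal S_{t+1}\setminus\mathcal S_*|\le s\quad\text{and}\quad\|x_{t+1}-x_*^s\|_2\le\Delta_{t+1}\qquad\text{for all }t\ge0 .$$

*On the same event, if $\gamma^{T_0}\Delta_1\le\Lambda/(1-\gamma)$, then*

$$\|x_{T_0+1}-x_*^s\|_2\le\frac{\sqrt2(1+\sqrt2)}{1-\gamma}\,\Lambda .$$

The second algorithm does not need to know $\Lambda$.

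**Algorithm HPM2.** Put $\gamma=2(1+\sqrt2)\eta$ and $\Delta_t=\gamma^{t-1}\Delta_1$. Run (1) for $t=1,\dots,T$ with $\lambda_t=2\eta\Delta_t/\sqrt s$. As soon as $\|x_{t+1}\|_0>2s$, reject $x_{t+1}$ and return $\hat x=x_t$. If no iterate is rejected, return $\hat x=x_{T+1}$.

**Theorem 4.** *Suppose that $c\epsilon\le\eta\le\frac1{2(1+\sqrt3)}$. With probability at least $1-2e^{-\tau}$, the output of HPM2 satisfies*

$$\|\hat x-x_*^s\|_2\le\max\big(\Lambda/\eta,\ \gamma^T\Delta_1\big).$$

**Remark 4.** The original statements have failure probabilities $2te^{-\tau}$ and $6Te^{-\tau}$, and the first also assumes $\Delta_1\ge\Lambda$. Here a single event serves for all iterations.

### 4.2 Proof of Theorem 3

Randomness enters only through the next lemma, which does not involve the iterates. Its proof is a standard net argument, given in the appendix.

**Lemma 2.** *There is a constant $c$, depending only on $K$, such that if $c\epsilon\le\eta\le1$, then with probability at least $1-2e^{-\tau}$,*

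$$\rho\le\eta/7\qquad\text{and}\qquad\|(U^\top(y-Ux_*^s))^s\|_2\le\Lambda.\tag{9}$$

*Proof of Theorem 3.* Assume (9), and take $x=x_*^s$ and $\nu=\Lambda$. The two arguments of the minimum in (8) are $\eta\Delta_t+\Lambda$ and $\sqrt2(\eta\Delta_t+\Lambda)$, so Proposition 1 applies. The last claim follows from $\Delta_{T_0+1}\le\gamma^{T_0}\Delta_1+(1+\sqrt2)\Lambda/(1-\gamma)$. ∎

### 4.3 Proof of Theorem 4

Assume (9), and use (5) and (6) with $x=x_*^s$ and $\nu=\Lambda$. We show by induction that every iterate that is not rejected satisfies

$$\|x_t-x\|_\diamond\le\max(\Delta_t,\Lambda/\eta).\tag{10}$$

This holds for $t=1$. Suppose that it holds for $t$.

**Case $\Lambda\le\eta\Delta_t$.** By (6), $\|w_t^s\|_2\le2\eta\Delta_t=\sqrt s\,\lambda_t$. By Lemma 1, $x_{t+1}$ is not rejected, and $\|x_{t+1}-x\|_\diamond\le4\eta\Delta_t\le\Delta_{t+1}$.

**Case $\Lambda>\eta\Delta_t$.** Now $\sqrt s\,\lambda_t\le2\Lambda$, and (6) gives $\|w_t^s\|_2\le8\Lambda/7$. If $x_{t+1}$ is not rejected, then $x_{t+1}-x$ is $3s$-sparse. By (7), which holds for every threshold, its $i$-th entry has magnitude at most $\lambda_t\mathbf 1\{i\in\mathcal S_*\}+|[w_t]_i|$. Cover its support by three sets of size at most $s$. Cauchy–Schwarz on these sets and on $\mathcal S_*$ gives

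$$\|x_{t+1}-x\|_\diamond\le\sqrt s\,\lambda_t+3\|w_t^s\|_2\le\Big(2+\frac{24}7\Big)\Lambda\le2(1+\sqrt3)\Lambda\le\Lambda/\eta .$$

This proves (10). A rejection can occur only in the second case, and the output $x_t$ then has error at most $\Lambda/\eta$. If there is no rejection, apply (10) with $t=T+1$. ∎

## 5 Conclusions

In the $s$-support norm, the convergence of HPM rests on two inequalities: (3) for the gradient step and (4) for the thresholding step. They give the guarantees of Yang et al. in all three settings. They also give linear convergence under $\rho<1/2$, a condition that follows from $\delta_{2s}<1/2$ and cannot be relaxed in terms of $\rho$.

## Appendix A. Proof of Lemma 2

We follow the covering method of Baraniuk et al. (2008). The only probabilistic input is the Johnson–Lindenstrauss inequality for one vector (Foucart and Rauhut, 2013, Lemma 9.8), which the original proof also uses. It states that there is $\kappa\in(0,1]$, depending only on $K$, such that for every fixed unit vector $p$ and every $0<\alpha<1$,

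$$\Pr\big(|p^\top Mp|>\alpha\big)\le2\exp(-\kappa n\alpha^2).\tag{11}$$

Put $c=14\sqrt{13/\kappa}$ and $\alpha=c\epsilon/14<1$, and let $g=x_*-x_*^s$. For each set $A$ of $2s$ coordinates, let $V_A$ be the span of $g$ and the vectors supported on $A$. Its dimension is at most $3s$, so by the volume bound its unit sphere has a $\frac14$-net of at most $9^{3s}$ points. Since $d/s\ge2$ and $9^3(e/2)^2<2^{11}$, these nets together contain at most

$$\binom d{2s}9^{3s}\le\Big(\frac{ed}{2s}\Big)^{2s}9^{3s}\le(d/s)^{13s}$$

points. We have $\kappa n\alpha^2=13(\tau+s\log(d/s))$. So by (11), with probability at least $1-2e^{-\tau}$, every net point $p$ satisfies $|p^\top Mp|\le\alpha$. Assume this from now on.

Let $\beta$ be the maximum of $|v^\top Mv'|$ over unit vectors $v,v'\in V_A$. Since $M$ is symmetric, $\beta=|v^\top Mv|$ for some unit $v\in V_A$. If $p$ is a point of the net of $V_A$ within $\frac14$ of $v$, then

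$$\beta\le|p^\top Mp|+|(v-p)^\top M(v+p)|\le\alpha+\beta/2 .$$

Hence $\beta\le2\alpha=c\epsilon/7$ for every $A$.

Any two vectors of $\mathcal K$ lie in a common $V_A$, which also contains $g$. Therefore $\rho\le c\epsilon/7\le\eta/7$ and $\|(Mg)^s\|_2\le c\epsilon\|g\|_2$. Finally, $U^\top(y-Ux_*^s)=U^\top\mathbf e+g-Mg$ and $c\ge1$, so

$$\|(U^\top(y-Ux_*^s))^s\|_2\le\sqrt s\,\|U^\top\mathbf e\|_\infty+\|g^s\|_2+c\epsilon\|g\|_2\le\Lambda.\qquad∎$$
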